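\documentclass[12pt]{article}
\usepackage{bm,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\btau}{{\bm\tau}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\Yc}{\tilde{\bm Y}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the spectral comparison between the two-step and
three-step Bayesian lasso samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian lasso posterior can be explored with a three-step Gibbs sampler,
or with a two-step sampler that updates the coefficients and the residual
variance together. Rajaratnam, Sparks, Khare and Zhang separated these chains
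spectrally: whatever the sample size $n$ and the number of covariates $p$, the
two-step Markov operator is trace class, and the three-step operator fails to
be Hilbert--Schmidt. We prove each assertion in a few lines, starting from the
fact that the penalized residual sum of squares divided by the variance has a
chi-square distribution. Both conclusions become stronger. The three-step
operator is not even compact, and the trace of the two-step operator is at most
$2^{(n-1)/2}6^{p/2}$, regardless of the data and the regularization parameter.
The proof covers proper and improper priors on the variance at once. It also
settles the trace class questions left open by Jin and Tan for the Bayesian
group, sparse group and fused lassos.
\end{abstract}

\section{Introduction}

The Bayesian lasso of \citet{park2008} is a standard way to combine shrinkage
with uncertainty quantification in regression. Its posterior is usually sampled
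by updating in turn a vector $\btau$ of latent scales, the coefficients
$\bbeta$, and the variance $\sigma^2$. This three-step chain is geometrically
ergodic \citep{khare2013}, but its successive values of $\sigma^2$ are strongly
dependent when $p$ is much larger than $n$ \citep{rs2015}.

\citet{rskz2015} therefore proposed a two-step chain that treats
$(\bbeta,\sigma^2)$ as one block. Their main theoretical comparison of the two
chains (their Theorem~4) says that the two-step operator is trace class and the
three-step operator is not Hilbert--Schmidt. The proof is a long computation.
For the three-step chain, the squared Hilbert--Schmidt norm is written as an
integral over two copies of $(\bbeta,\sigma^2,\btau)$ and bounded below through
a succession of inverse gamma and multivariate~$t$ integrals. For the two-step
chain, the density of $(\bbeta,\sigma^2)$ given $\btau$ is computed, and its
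determinant factor is bounded by a sum of $2^p$ terms. This second computation
uses an inverse gamma prior on $\sigma^2$ with scale~$\xi$. The resulting bound
contains a negative power of $\xi$, so it does not reach the prior $1/\sigma^2$
under which their model is stated.

The comparison has since been carried over to other models. \citet{zhang2019}
treat the normal-gamma prior, of which the lasso is a special case, by direct
integration and Bessel function inequalities. \citet{jin2021} treat the group,
sparse group and fused lassos. They obtain the trace class property for the
first two when $\xi>0$, and leave open both the case $\xi=0$ and the fused
lasso. Recent trace class results for other scale mixture models include
\citet{awadelkarim2026} and \citet{hamura2026}.

In this paper we replace both computations by arguments about chi-square
variables. For the three-step chain, we observe that $\sigma^2$ increases in
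one iteration with a probability that is bounded below over the whole state
space. This is incompatible with compactness, and no integral has to be
estimated. For the two-step chain, we bound the conditional density of $\btau$
by an integrable function of $\btau$ times $e^{W/4}$, where $W$ is a chi-square
variable independent of~$\btau$. The trace is then controlled by one value of a
moment generating function, and the density of $(\bbeta,\sigma^2)$ given
$\btau$ is never computed.

Several ingredients come from earlier work. The factorization of a two-block
Gibbs operator into conditional expectations goes back to \citet{liu1994}, and
the resulting formula for the trace is standard \citep[see][]{qin2019}. The
quadratic inequality~(\ref{square}) below is the one used by \citet{rskz2015}.
Following $\sigma^2$ from one iteration to the next through a quadratic form in
$\bbeta$ is an idea of \citet{rs2015}, who used it to study autocorrelations
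and convergence rates. Testing a Markov operator on its tails is also a
familiar device \citep[see, for example,][]{wang2014}. No result from these
papers is assumed below.

Section~\ref{sec:model} describes the posterior, and Section~\ref{sec:samplers}
describes the two samplers. Section~\ref{sec:theory} contains the theorem, its
proof and some consequences. A routine check of posterior propriety is left to
the Supplementary Material.

\section{The Bayesian lasso for regression} \label{sec:model}

Let $\bm X$ be any $n\times p$ matrix, let $\lambda>0$, and write
$\bm D_\btau=\mathrm{Diag}(\tau_1,\ldots,\tau_p)$. The model is
\[
\bm Y\mid\mu,\bbeta,\sigma^2\sim
\mathrm N_n(\mu\bm 1_n+\bm X\bbeta,\sigma^2\bm I_n),\qquad
\bbeta\mid\sigma^2,\btau\sim\mathrm N_p(\bm 0,\sigma^2\bm D_\btau),
\]
where the $\tau_j$ are independent exponential variables with rate
$\lambda^2/2$. We give $(\mu,\sigma^2)$ the prior density
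$(\sigma^2)^{-\alpha-1}e^{-\xi/\sigma^2}$ with $\alpha,\xi\ge0$. The model of
\citet{rskz2015} is the case $\alpha=\xi=0$. Let $\Yc$ be the centered response
vector, and put
\[
\nu=n+p-1+2\alpha,\qquad
Q(\bbeta,\btau)=\|\Yc-\bm X\bbeta\|_2^2+\sum_{j=1}^p\frac{\beta_j^2}{\tau_j}+2\xi .
\]
From now on all distributions are conditional on $\bm Y$, which we drop from
the notation. With $\mu$ integrated out, the posterior density is
\begin{equation} \label{posterior}
\pi(\bbeta,\sigma^2,\btau)\propto(\sigma^2)^{-\nu/2-1}
\exp\left\{-\frac{Q(\bbeta,\btau)}{2\sigma^2}\right\}
\prod_{j=1}^p\tau_j^{-1/2}e^{-\lambda^2\tau_j/2}.
\end{equation}
Only the form~(\ref{posterior}) will be used. The model without an intercept is
thus covered too, by taking $\Yc=\bm Y$ and $\nu=n+p+2\alpha$.

The Markov operators are defined only when the posterior is proper, so we
assume that it is. For $\alpha=\xi=0$, this just means that the entries of
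$\bm Y$ are not all equal (see the Supplementary Material).

\section{The three-step and two-step algorithms} \label{sec:samplers}

Write $\btheta=(\bbeta,\sigma^2)$,
$\bm A_\btau=\bm X^\T\bm X+\bm D_\btau^{-1}$ and
$\bm m_\btau=\bm A_\btau^{-1}\bm X^\T\Yc$. Completing the square gives
\begin{equation} \label{complete}
Q(\bbeta,\btau)=Q(\bm m_\btau,\btau)
+(\bbeta-\bm m_\btau)^\T\bm A_\btau(\bbeta-\bm m_\btau).
\end{equation}
The full conditionals can now be read off from~(\ref{posterior}):
\begin{align}
\pi(\btau\mid\btheta)&=\prod_{j=1}^p\frac{\lambda}{\sqrt{2\pi\tau_j}}
\exp\left\{-\frac12\left(\frac{|\beta_j|}{\sigma\sqrt{\tau_j}}
-\lambda\sqrt{\tau_j}\right)^{2}\right\}, \label{cond-tau}\\
\bbeta\mid\sigma^2,\btau&\sim
\mathrm N_p(\bm m_\btau,\,\sigma^2\bm A_\btau^{-1}), \label{cond-beta}\\
\sigma^2\mid\bbeta,\btau&\sim
\mathrm{InverseGamma}\{\nu/2,\,Q(\bbeta,\btau)/2\}. \label{cond-sigma}
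\end{align}
The normalization in~(\ref{cond-tau}) is the representation of the Laplace
density as a normal mixture \citep{andrews1974}, namely
\begin{equation} \label{mixture}
\int_0^\infty\frac{1}{\sqrt{2\pi t}}
\exp\left(-\frac{u^2}{2t}-\frac{c^2t}{2}\right)dt=\frac{e^{-c|u|}}{c}
\qquad(u\in\reals,\ c>0).
\end{equation}

Both chains move on $\reals^p\times\reals_+$. From a state
$\btheta_0=(\bbeta_0,\sigma_0^2)$, both begin by drawing $\btau$ from
$\pi(\btau\mid\btheta_0)$.
\begin{itemize}
\item The \emph{three-step} chain next draws $\bbeta_1$ from
$\pi(\bbeta\mid\sigma_0^2,\btau)$, and then $\sigma_1^2$ from
$\pi(\sigma^2\mid\bbeta_1,\btau)$.
\item The \emph{two-step} chain next draws $\btheta_1=(\bbeta_1,\sigma_1^2)$
from $\pi(\btheta\mid\btau)$.
\end{itemize}
Each draw preserves~(\ref{posterior}), so the posterior distribution $\Pi$ of
$\btheta$ is stationary for both chains. The Markov operator of a chain sends
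$f$ to the function $\btheta_0\mapsto E[f(\btheta_1)\mid\btheta_0]$, and is a
contraction on $L^2(\Pi)$. We denote it by $\hat K$ for the three-step chain and
by $K$ for the two-step chain.

\section{Theoretical Properties} \label{sec:theory}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm
of $L^2(\Pi)$. A positive operator $K$ is trace class if
$\tr K=\sum_i\langle e_i,Ke_i\rangle$ is finite for an orthonormal
basis~$(e_i)$. Trace class operators are Hilbert--Schmidt, Hilbert--Schmidt
operators are compact, and a compact operator sends a sequence that tends to
zero weakly to one that tends to zero in norm \citep[Chapter~VI]{reed1980}.

\begin{thm} \label{thm:main}
For all $n$ and $p$, whenever the posterior~(\ref{posterior}) is proper, the
following hold.
\begin{enumerate}
\item[(a)] The three-step operator $\hat K$ is not compact. In particular, it
is not Hilbert--Schmidt.
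\item[(b)] The two-step operator $K$ is positive, self-adjoint and trace class,
with $\tr K\le 2^{\nu/2}\,3^{p/2}$. In particular, it is Hilbert--Schmidt.
\end{enumerate}
\end{thm}

Both parts rest on the following restatement of~(\ref{cond-beta})
and~(\ref{cond-sigma}). Here $\chi^2_\nu$ is the gamma distribution with shape
$\nu/2$ and rate $1/2$, so $\nu$ need not be an integer.

\begin{lem} \label{lem:chisq}
Given $(\sigma^2,\btau)$, the variable
$(\bbeta-\bm m_\btau)^\T\bm A_\btau(\bbeta-\bm m_\btau)/\sigma^2$ is
$\chi^2_p$. Given $(\bbeta,\btau)$, and hence also given $\btau$ alone, the
variable $Q(\bbeta,\btau)/\sigma^2$ is $\chi^2_\nu$.
\end{lem}

\begin{proof}
By~(\ref{cond-beta}), $\bm A_\btau^{1/2}(\bbeta-\bm m_\btau)/\sigma$ is
conditionally standard normal. By~(\ref{cond-sigma}), $1/\sigma^2$ is
conditionally gamma with shape $\nu/2$ and rate $Q(\bbeta,\btau)/2$.
\end{proof}

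\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run one iteration of the three-step chain from any state $\btheta_0$, and set
\[
U=\frac{(\bbeta_1-\bm m_\btau)^\T\bm A_\btau(\bbeta_1-\bm m_\btau)}{\sigma_0^2},
\qquad W=\frac{Q(\bbeta_1,\btau)}{\sigma_1^2}.
\]
By Lemma~\ref{lem:chisq}, $U$ is $\chi^2_p$, while $W$ is $\chi^2_\nu$ given
$(\bbeta_1,\btau)$ and is therefore independent of~$U$. Thus
$\delta=P(U\ge W)$ is positive and does not depend on $\btheta_0$.
By~(\ref{complete}) we have $\sigma_1^2W\ge\sigma_0^2U$, so
\begin{equation} \label{increase}
P(\sigma_1^2\ge\sigma_0^2\mid\btheta_0)\ge\delta
\qquad\text{for every }\btheta_0 .
\end{equation}

For $t=1,2,\ldots$, let $S_t=\{\btheta:\sigma^2>t\}$. These sets have positive
probability under $\Pi$ and decrease to the empty set. The unit vectors
$f_t=1_{S_t}/\sqrt{\Pi(S_t)}$ therefore tend weakly to zero, since
$|\langle h,f_t\rangle|\le\|h1_{S_t}\|\to0$ for each $h\in L^2(\Pi)$.
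But~(\ref{increase}) gives $\hat Kf_t\ge\delta f_t$ pointwise, so
$\|\hat Kf_t\|\ge\delta$ for all $t$. Hence $\hat K$ is not compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For real $a$ and $b$,
\begin{equation} \label{square}
-\frac{(a-b)^2}{2}\le\frac{a^2}{4}-\frac{b^2}{6},
\end{equation}
because the right side exceeds the left by $(3a-2b)^2/12$. Apply this to each
factor of~(\ref{cond-tau}), with $a=|\beta_j|/(\sigma\sqrt{\tau_j})$ and
$b=\lambda\sqrt{\tau_j}$. Since $\sum_j\beta_j^2/\tau_j\le Q(\bbeta,\btau)$, we
get
\[
\pi(\btau\mid\btheta)\le g(\btau)\,e^{W/4},\qquad\text{where}\quad
W=\frac{Q(\bbeta,\btau)}{\sigma^2},\quad
g(\btau)=\prod_{j=1}^p\frac{\lambda\,e^{-\lambda^2\tau_j/6}}{\sqrt{2\pi\tau_j}} .
\]
Lemma~\ref{lem:chisq} gives $E[e^{W/4}\mid\btau]=2^{\nu/2}$. Each factor of $g$
has integral $\sqrt3$, by~(\ref{mixture}) with $u=0$ and $c=\lambda/\sqrt3$.
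Consequently
\begin{equation} \label{bound}
\iint\pi(\btau\mid\btheta)\,\pi(\btheta\mid\btau)\,d\btheta\,d\btau
\le\int g(\btau)\,E[e^{W/4}\mid\btau]\,d\btau=2^{\nu/2}\,3^{p/2}.
\end{equation}

It remains to recall why the left side is $\tr K$. Let
$r_\btau(\btheta)=\pi(\btheta,\btau)/\{\pi(\btheta)\pi(\btau)\}$. The left side
of~(\ref{bound}) equals $\int\|r_\btau\|^2\pi(\btau)\,d\btau$, so
$r_\btau\in L^2(\Pi)$ for almost every $\btau$, and then
$E[f(\btheta)\mid\btau]=\langle f,r_\btau\rangle$. When the two-step chain is
started from $\Pi$, the states $\btheta_0$ and $\btheta_1$ are, given $\btau$,
independent draws from $\pi(\btheta\mid\btau)$. Hence
\[
\langle h,Kf\rangle
=\int\langle h,r_\btau\rangle\langle f,r_\btau\rangle\,\pi(\btau)\,d\btau .
\]
So $K$ is positive and self-adjoint, and Parseval's identity gives
$\sum_i\langle e_i,Ke_i\rangle=\int\|r_\btau\|^2\pi(\btau)\,d\btau$.
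\end{proof}

Taking $\alpha=\xi=0$ gives Theorem~4 of \citet{rskz2015}, together with the
bound $\tr K\le2^{(n-1)/2}6^{p/2}$. We close with three consequences of the
argument.

\begin{rem}
The proof of part~(a) makes no use of the distribution of $\btau$. The
three-step operator is therefore not compact for \emph{any} prior on $\btau$
that yields a proper posterior. This applies to the spike-and-slab,
Student's~$t$, elastic net and global-local priors listed by \citet{rskz2015},
and to the normal-gamma prior of \citet{zhang2019}.
\end{rem}

\begin{rem}
The group, sparse group and fused lasso posteriors in Section~2 of
\citet{jin2021} also have the form~(\ref{posterior}), with $s$ latent scales in
place of~$p$. The product becomes
$\prod_{j=1}^s\tau_j^{-1/2}e^{-\lambda_j^2\tau_j/2}$, and the sum in $Q$ becomes
$\sum_{j=1}^s\|\bm L_j\bbeta\|_2^2/\tau_j$, where each $\bm L_j\bbeta$ is a
group of coefficients, a single coefficient, or a difference of adjacent
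coefficients. Then~(\ref{cond-sigma}) is unchanged, and~(\ref{cond-tau}) holds
with $\|\bm L_j\bbeta\|_2$ and $\lambda_j$ in place of $|\beta_j|$
and~$\lambda$. These are the only conditionals used in part~(b), so the same
proof gives $\tr K\le2^{\nu/2}3^{s/2}$. All three two-step samplers are thus
trace class for all $\alpha,\xi\ge0$ for which the posterior is proper. This
includes the cases left open in Section~3 of that paper.
\end{rem}

\begin{rem}
Part~(b) implies geometric convergence of the two-step chain in the usual way.
The transition density is positive, so $Kf=f$ only for constant~$f$. As $K$ is
positive and compact, its norm on the functions of mean zero is then less than
one. The explicit total variation bound in Theorem~2 of \citet{rskz2015} is a
separate result, based on drift and minorization, which we neither use nor
reprove.
\end{rem}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
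\section*{Supplementary Material}

\section{Posterior propriety}

For completeness, we check that~(\ref{posterior}) is integrable if and only if
$\nu>p$ and $\|\Yc\|_2^2+2\xi>0$. Let
$C_\btau=Q(\bm m_\btau,\btau)=\min_\bbeta Q(\bbeta,\btau)$.
By~(\ref{complete}), integrating out $\bbeta$ leaves a constant multiple of
\[
\det(\bm D_\btau\bm A_\btau)^{-1/2}\,(\sigma^2)^{-(\nu-p)/2-1}\,
e^{-C_\btau/(2\sigma^2)}\,e^{-\lambda^2\|\btau\|_1/2}.
\]
The integral over $\sigma^2$ diverges if $\nu\le p$. It also diverges if
$\|\Yc\|_2^2+2\xi=0$, since then $C_\btau=0$. In the remaining case, let
$\bm x_j$ be the columns of $\bm X$. The Cauchy--Schwarz inequality, applied to
$\|\Yc\|_2\le\|\Yc-\bm X\bbeta\|_2+\sum_j\|\bm x_j\|_2|\beta_j|$, gives
\[
C_\btau\ge\frac{\|\Yc\|_2^2+2\xi}{1+\sum_j\tau_j\|\bm x_j\|_2^2}>0 .
\]
The integral over $\sigma^2$ contributes a multiple of $C_\btau^{-(\nu-p)/2}$,
which is thus bounded by a polynomial in $\btau$. Since
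$\det(\bm D_\btau\bm A_\btau)
=\det(\bm I_p+\bm D_\btau^{1/2}\bm X^\T\bm X\bm D_\btau^{1/2})\ge1$, the
integral over $\btau$ is finite.

\end{document}
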